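# Ordering Bayesian Networks through the Birkhoff Polytope: Lower Bounds from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Relaxed Regularized Cholesky Factor (RRCF) algorithm of Dallakyan and Pourahmadi alternates between a permutation, found by relaxation to the Birkhoff polytope, and a sparse Cholesky factor. For a Gaussian network with $p$ nodes, $s$ edges and a known ordering, their estimator is consistent when $n\gg(s+p)\log p$. We show that no tuning of the relaxation extends this guarantee to an unknown ordering, if the algorithm starts from a random ordering, solves its Cholesky steps exactly and breaks ties at random. Given the population covariance of any network and a sufficiently weak sparsity penalty, the ordering remains uniformly distributed at every iteration. For a polynomial iteration budget and a penalty level equal to a large constant times $\sqrt{\log p/n}$, there are faithful, well-conditioned networks with $O(p)$ edges on which the Frobenius error diverges whenever $p\log p\le n\le p^{2-\epsilon}$. The exponent 2 is optimal. The proof constructs networks with $O(kp)$ edges, some at nodes of high degree, for which all but a fraction $(k/p)^{\Omega(k)}$ of the orderings give a complete graph. This fraction is optimal up to the constant in the exponent.

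## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG). The graph is usually learned either by testing conditional independencies [1] or by optimizing a score. Score optimization is NP-hard even in large samples [2], and many methods reduce it to a search over orderings of the variables [3], [4].

Global optimization over orderings has strong statistical guarantees [4]–[6]. Less is known about the searches used in practice. Greedy permutation search is consistent under faithfulness if its depth is unbounded [7]. The ARCS algorithm [8] applies simulated annealing to a regularized Cholesky score.

Dallakyan and Pourahmadi [9] replace annealing by a relaxation. Their RRCF algorithm fixes the Cholesky factor, minimizes over doubly stochastic matrices with a concave penalty of weight $\mu$, rounds to a permutation, and refits the factor. For a known ordering, their Theorem 2 bounds the squared Frobenius error by $O_P((s+p)\log p/n)$. They leave consistency for an unknown ordering open.

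We study this question for the output of the algorithm. Throughout, the initial ordering is uniformly random, Cholesky steps are exact, and ties are broken at random. There are three results.

First, the permutation step sees the current fit only through the fitted precision matrix. At the population covariance, with a sufficiently weak penalty, this matrix is the same for all orderings. RRCF is then a random walk on the permutations, for every network and every $\mu$ (Theorem 1).

Second, sampling noise could in principle tell the orderings apart, so we construct networks on which it almost never does. For $k\le p/100$ they are faithful and have at most $19kp$ edges, yet all but a fraction $2(k/p)^{k/2}$ of the orderings give a complete DAG (Theorem 2). Only the constant in the exponent can be improved (Proposition 3).

Third, we derive a finite-sample lower bound for a class of searches that contains RRCF and randomly started ARCS (Theorem 3). With polynomially many iterations and a penalty level of order $\sqrt{\log p/n}$ with a large constant, networks with $O(p)$ edges can require $p^{2-\epsilon}$ observations (Corollary 1). Since $n\gg p^2\log p$ suffices under an arbitrary ordering, the search does not improve the worst-case exponent.

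Birkhoff relaxations are known to be loose in graph matching [10], [11] and in covariance alignment [12], whose quasi-likelihood has the form of the RRCF permutation step. The obstruction here persists when that step is solved exactly. Our starting point is the invariance of the maximized likelihood under reordering [8, Proposition 1]. We also use the needle-in-a-haystack argument of black-box complexity [13] and the oracle property of concave penalties [14], [15]. We know of no earlier unconditional bound of this kind for order-based search.

Sections 2 and 3 introduce the model and the score. Section 4 analyzes the algorithm, Section 5 constructs the networks, and Section 6 gives the statistical consequences. Section 7 concludes. All proofs are in the Supplementary.

## 2 Bayesian Networks

A distribution is *Markov* with respect to a DAG if every d-separation in the DAG is a conditional independence. It is *faithful* if the converse also holds. For Gaussian distributions it suffices to check statements about pairs of nodes. We use the moralization criterion [16]: a set $Y$ d-separates $i$ and $j$ if it separates them in the moral graph of some ancestral set containing $Y\cup\{i,j\}$.

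### 2.1 Gaussian Networks and Orderings

Let $X\sim N_p(0,\Sigma)$ and $\Theta=\Sigma^{-1}$. For a set $Z$ of nodes, put $\Theta^Z=(\Sigma_{ZZ})^{-1}$. This is the Schur complement of $\Theta$ obtained by eliminating the nodes outside $Z$. In the regression of $X_i$ on the other variables in $Z$, the coefficient of $X_j$ is

$$
-\Theta^Z_{ij}/\Theta^Z_{ii}. \tag{1}
$$

We identify an ordering with a permutation matrix $P$. Regressing each variable on its predecessors gives a DAG $\mathcal G_P$, with one edge for each nonzero coefficient. The distribution is Markov with respect to $\mathcal G_P$.

Let $\mathcal L_p$ be the set of lower triangular matrices with positive diagonal. The edges of $\mathcal G_P$ correspond to the off-diagonal support of the factor $L_P\in\mathcal L_p$ with $L_P^tL_P=P\Theta P^t$. We write $J$ for an all-ones matrix and $\mathbf 1$ for an all-ones vector.

## 3 The Score Function

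Let $\mathbf X$ have $n$ independent $N_p(0,\Sigma)$ rows, and let $S=\mathbf X^t\mathbf X/n$. The score is

$$
Q(L,P)=\ell(L,P)+\sum_{j<i}\rho(L_{ij}),\qquad
\ell(L,P)=\tfrac12\operatorname{tr}(LPSP^tL^t)-\sum_i\log L_{ii}.
$$

Here $\rho$ is the minimax concave penalty [14]:

$$
\rho(\theta)=\begin{cases}\lambda|\theta|-\theta^2/(2\gamma),&|\theta|<\gamma\lambda,\\ \gamma\lambda^2/2,&|\theta|\ge\gamma\lambda.\end{cases}
$$

Section 4.2 of [9] uses $2\ell$ in place of $\ell$. Its range $\gamma>1$ corresponds to $\gamma>2$ here.

**Proposition 1.** *Suppose $\gamma\lambda_{\min}(S)>1$. Then $Q(\cdot,P)$ is strictly convex on $\mathcal L_p$. A matrix $L\in\mathcal L_p$ is its unique minimizer if:*

- *$\partial\ell/\partial L_{ij}=0$ at every nonzero entry;*
- *$|L_{ij}|\ge\gamma\lambda$ at every nonzero off-diagonal entry;*
- *$|\partial\ell/\partial L_{ij}|\le\lambda$ at every zero entry below the diagonal.*

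The *Cholesky step* at $P$ returns a minimizer $\hat L_P$ of $Q(\cdot,P)$. Its support gives the *fitted DAG*. In the original labelling of the variables, the fitted precision matrix is

$$
\hat\Theta_P=P^t\hat L_P^t\hat L_PP .
$$

## 4 The Minimization Algorithm

### 4.1 Optimization over the Permutation Space

Given the current pair $(L,P)$, RRCF applies gradient projection to

$$
\tfrac12\operatorname{tr}(LDSD^tL^t)-\tfrac\mu2\|D\|_F^2 \tag{2}
$$

over doubly stochastic matrices $D$. A variant uses $\|(I-J/p)D\|_F^2$ in the second term.

The result is rounded by the method of [17], [18]. One draws $x\sim N_p(0,I)$ and solves $P'r(x)=r(Dx)$ for a permutation $P'$, where $r$ gives the vector of ranks. Among several draws, RRCF keeps the one minimizing $\operatorname{tr}(LP'SP'^tL^t)$. It then takes the Cholesky step at $P'$.

We use the following conventions.

- **C1.** The initial ordering $P_0$ is uniform and independent of the data. The initial factor is $I$ or $\hat L_{P_0}$.
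- **C2.** Gradient projection starts at the current permutation or at $J/p$. All ties are broken uniformly at random.
- **C3.** Cholesky steps are solved exactly, as in Algorithm 1 of [9].

RRCF does not use the names of the variables. A uniform start is therefore equivalent to a fixed start with randomly shuffled data columns.

**Lemma 1.** *Under C2, the permutation step at $(L,P)$ returns $PR$, where the conditional law of the permutation $R$ depends on $(L,P)$ only through $P^tL^tLP$. This holds for all $\mu$, all step sizes, and any numbers of gradient steps and rounding draws. It also holds for Hungarian rounding, and for exact minimization of (2) over permutations.*

**Theorem 1.** *Let $\Sigma$ be any positive definite matrix, and run RRCF with $S=\Sigma$ and fixed tuning under C1–C3. Suppose $\gamma\lambda_{\min}(\Sigma)>1$, and suppose every nonzero off-diagonal entry of every $L_P$ has absolute value at least $\gamma\lambda$. Then*

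$$
P_t=P_0R_1\cdots R_t ,
$$

*where $P_0,R_1,R_2,\dots$ are independent. In particular, every $P_t$ is uniformly distributed.*

For fixed $\Sigma$ and $\gamma$, the condition on the entries holds for all sufficiently small $\lambda$. As an example, take a Gaussian Markov chain with nonzero edge weights. Its DAG $\mathcal G_P$ has $p-1$ edges exactly when every initial segment of the ordering is an interval of the chain. So the chance that a given iterate recovers the skeleton is $2^{p-1}/p!$, however many iterations precede it.

The next bound holds for any positive definite $S$. Part (b) accounts for the stalling at large $\mu$ reported in [9].

**Proposition 2.** *Let $\alpha=\lambda_{\min}(S)>0$ and $\delta=2\alpha^{-3/2}p\lambda+\alpha^{-2}p^2\lambda^2$. For every ordering $P$:*

*(a) $\|\hat\Theta_P-S^{-1}\|_F\le\delta$.*

*(b) If $\mu\ge1+2\|S\|_2\delta$, gradient projection for $L=\hat L_P$, started at $P$, does not move.*

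### 4.2 Relative Searches

Lemma 1 suggests a larger class of algorithms. A *relative search* has the data and an independent random seed. A uniform permutation $P_0$, independent of both, is hidden from it.

In round $t$ the search chooses permutations $\Pi_t,R_t$ and parameters $\lambda_t,\gamma_t$. The Cholesky step is solved exactly at

$$
P_t=\Pi_tP_0R_t .
$$

The search then receives a *report*: the matrix $\hat\Theta_{P_t}$, the minimized score, and the number of fitted edges. Its choices may be arbitrary measurable functions of the data, the seed and earlier reports. There is no limit on its computing time.

By Lemma 1, RRCF under C1–C3 has the law of a relative search with $\Pi_t=I$. This remains true when $\mu$ is chosen from the data and the reports. Annealing and hill climbing that rearrange positions and compare scores, including randomly started ARCS with exact Cholesky steps, are relative searches with $R_t=I$. Random restarts and selection by extended BIC are also covered, with each fit counted as a round.

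### 4.3 Cholesky Factor Estimation

Let $\mathcal E$ be the event that the eigenvalues of $\Sigma^{-1/2}S\Sigma^{-1/2}$ lie in $[0.64,1.44]$. The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ [19]. Hence

$$
\Pr(\mathcal E)\ge1-2e^{-n/200}\qquad\text{for }n\ge100p. \tag{3}
$$

**Lemma 2.** *Suppose $n\ge100p$ and the eigenvalues of $\Sigma$ lie in $[5/6,6/5]$. Fix $\lambda_0\ge0$ and an ordering $P$ whose nonzero regression coefficients have absolute value at least $\tau>0$. Put $\xi=\tau$ if $\mathcal G_P$ is complete, and $\xi=\min(\lambda_0,\tau)$ otherwise.*

*On $\mathcal E$, outside an event of probability at most $p^2e^{-n\xi^2/20}$, the following holds simultaneously for all parameters with*

$$
\gamma\ge2,\qquad\lambda\ge\lambda_0,\qquad\gamma\lambda\le\tau/3. \tag{4}
$$

*The fitted DAG is $\mathcal G_P$, the factor $\hat L_P$ is the unpenalized maximum likelihood fit on that DAG, and its nonzero off-diagonal entries have absolute value at least $\gamma\lambda$.*

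## 5 A Sparse Network That Looks Complete

Fix integers $1\le k\le m$, put $q=2k+2m+1$, and let $b\ge q+2$. Divide $b$ nodes into six classes, listed in topological order.

| Class | $C_1$ | $C_2$ | $M$ | $C_3$ | $C_4$ | $C_5$ |
|---|---|---|---|---|---|---|
| Size | $k$ | $m$ | $b-q$ | $1$ | $m$ | $k$ |

The *core* $C=C_1\cup\dots\cup C_5$ forms a complete DAG in this order. Each node of $M$ has parents $C_1$ and children $C_3\cup C_5$. Call the resulting DAG $\mathcal G$.

Two nodes of $M$ are dependent unless one conditions on all their common parents and none of their common descendants. The class $C_4$ supplies many descendants at little cost in edges, so few orderings reveal this independence. The class $C_2$ hides the missing edges between $M$ and $C_4$ in a similar way.

It remains to choose weights that avoid all cancellations. Put $d=100m$ and $A=I-J/d$, indexed by $C$. Define $v_j=2k+w_j$, where $w_j$ takes the values

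$$
4d^2,\qquad-1,\qquad d-k-m-1,\qquad0,\qquad-2d
$$

on $C_1,\dots,C_5$, respectively. For $W\subseteq C$ let $\psi(W)=v_W^tA_{WW}^{-1}v_W$. With $W_*=C_3\cup C_4\cup C_5$ and $\eta=(100bd^5)^{-1/2}$, define the precision matrix on $C\cup M$ by

$$
\Theta=\begin{pmatrix}A&\eta v\mathbf 1^t\\ \eta\mathbf 1v^t&I+\eta^2\psi(W_*)J\end{pmatrix}. \tag{5}
$$

**Lemma 3.** *The matrix (5) satisfies $\|\Theta-I\|_2\le0.14$. For distinct $i,j\in Z$, the entry $\Theta^Z_{ij}$ vanishes exactly in the following cases.*

*(I) $Z\supseteq C_1\cup C_2\cup C_3$ and $Z\cap C_5=\emptyset$, with one of $i,j$ in $M$ and the other in $C_4$.*

*(II) $C_1\subseteq Z\subseteq C_1\cup C_2\cup M$, with one of $i,j$ in $M$ and the other in $M\cup C_2$.*

*In all other cases $|\Theta^Z_{ij}|\ge0.99\,\eta^2/d^2$.*

Write

$$
\tau=\frac1{200\,b\,(100m)^7},\qquad \pi_0=2\binom{m+2k+1}{k}^{-1}\le2\Big(\frac km\Big)^k. \tag{6}
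$$

**Theorem 2.** *The Gaussian distribution with precision (5) is Markov and faithful with respect to $\mathcal G$, which has $\binom q2+(2k+1)(b-q)$ edges. Its covariance has eigenvalues in $[5/6,6/5]$. In every ordering, each nonzero regression coefficient has absolute value at least $\tau$. For all but a fraction $\pi_0$ of the orderings, $\mathcal G_P$ is complete.*

For $1\le k\le p/100$, the choice $b=p$ and $m=\lceil\sqrt{kp}\rceil$ gives at most $19kp$ edges and $\pi_0\le2(k/p)^{k/2}$. No network can do better by more than a constant factor in the exponent.

**Proposition 3.** *Suppose a nondegenerate Gaussian distribution is Markov with respect to a DAG with $p$ nodes and at most $kp$ edges, where $k$ is an integer and $1\le k\le p/4-1$. Then $\mathcal G_P$ is incomplete for at least a fraction $(k/(2p))^{4k}$ of the orderings.*

## 6 Statistical Properties

The finite-sample bound uses the following assumptions.

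- **A1** *Network:* $\Sigma$ consists of $a\ge1$ independent copies of the network (5), together with $p-ab\ge0$ independent standard normal variables.
- **A2** *Sample:* $n\ge100p$.
- **A3** *Tuning:* every pair $(\lambda_t,\gamma_t)$ that the search can choose satisfies (4), with $\tau$ from (6).

Put $\xi=\tau$ if $b=p$, in which case $\lambda_0=0$ is allowed, and $\xi=\lambda_0$ otherwise. Let $N=a\binom b2$. Let $S_B$ be the block diagonal part of $S$, with each isolated variable forming its own block.

**Theorem 3.** *Assume A1–A3. For every relative search and every $T\ge1$, with probability at least*

$$
1-2e^{-n/200}-T\big(a\pi_0+p^2e^{-n\xi^2/20}\big), \tag{7}
$$

*each of the first $T$ fitted DAGs is complete on every block, has $N$ edges, and has fitted precision $S_B^{-1}$. After subtracting a further $e^{-N/16}$ from (7), we also have*

$$
\min_{t\le T}\|\hat\Theta_{P_t}-\Theta\|_F^2\ge\frac N{5n}. \tag{8}
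$$

*If $b=p$, the conclusions hold even when the reports include the zero pattern of $\hat L_{P_t}$.*

We first apply this with the tuning scale of [9, Theorem 2].

**Corollary 1.** *Fix $0<\epsilon<1/4$, $\beta>0$, $\gamma\ge2$ and $c_\lambda\ge\sqrt{20(\beta+4)}$. For all sufficiently large $p$ and every $n\ge p\log p$, put*

$$
\lambda=c_\lambda\sqrt{\log p/n},\qquad b=\min\{p,\lfloor n^{1/2-\epsilon}\rfloor\}.
$$

*There is a faithful Gaussian network with $O_{\epsilon,\beta}(p)$ edges and covariance eigenvalues in $[5/6,6/5]$ that has the following properties.*

*(a) Given the true ordering, the Cholesky step recovers the DAG with probability at least $1-1/p$, and $\|\hat\Theta-\Theta\|_F^2=O_P(p/n)$.*

*(b) For every relative search using $(\lambda,\gamma)$, with probability at least $1-1/p$, each of the first $\lfloor p^\beta\rfloor$ fits has at least $pb/5$ edges and*

$$
\|\hat\Theta_{P_t}-\Theta\|_F^2\ge\frac{pb}{25n}.
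$$

*The bound in (b) diverges if $n\le p^{2-4\epsilon}$. If $n\ge p^{2/(1-2\epsilon)}$, all these fits are complete DAGs with precision $S^{-1}$.*

Conversely, suppose the eigenvalues of $\Sigma$ are bounded above and away from zero. Then $\|S^{-1}-\Theta\|_F=O_P(p/\sqrt n)$ for $n\ge100p$. By Proposition 2(a), the fits under all orderings are simultaneously consistent when $\lambda\asymp\sqrt{\log p/n}$ and $n\gg p^2\log p$. Thus the exponent 2 is optimal.

The second application allows many more rounds and an arbitrarily small penalty.

**Corollary 2.** *There are absolute constants $c_0,c_1>0$ with the following property. For each integer $1\le k\le p/100$, there is a faithful Gaussian network with at most $19kp$ edges and covariance eigenvalues in $[5/6,6/5]$ such that, for $n\ge c_1p^{17}$, every relative search restricted to $\gamma\ge2$ and $\gamma\lambda\le c_0p^{-8}$ fits only complete DAGs in its first $T$ rounds, with probability at least $1-3T(k/p)^{k/2}$. The reports may include zero patterns.*

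Under this tuning, Corollary 2 covers any procedure that is run on randomly shuffled columns and sees the data only through the scores and fitted DAGs of the orderings it visits. Searches that move between such DAGs by edge reversals, in the manner of [7], are examples. They need $(p/k)^{\Omega(k)}$ fits to remove even one edge with constant probability.

## 7 Conclusion

Once the Cholesky factor is fixed, the RRCF permutation step depends on it only through the fitted distribution. It cannot prefer one ordering to another when both fit the same distribution. From a random start, with exact Cholesky steps and the tuning of Corollary 1, this raises the worst-case sample size for networks with $O(p)$ edges from nearly linear to nearly quadratic in $p$. Neither tuning $\mu$ nor solving the permutation step exactly removes the loss.

The results do not concern the global minimizer of the score, an initial ordering learned from the data, inexact Cholesky steps, or the regime $n<p$. The constants have not been optimized. The networks in the corollaries have nodes of high degree, which the assumptions of [9] allow. For networks of bounded degree, Theorem 1 and Proposition 2 still apply, but a finite-sample bound for all $\mu$ and polynomially many iterations remains open.

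# Supplementary: Proofs

### Proof of Proposition 1

The function $\rho(\theta)+\theta^2/(2\gamma)$ is convex, as is $-\log L_{ii}$. The quadratic

$$
\tfrac12\operatorname{tr}(LPSP^tL^t)-\frac1{2\gamma}\sum_{j<i}L_{ij}^2
$$

is strictly convex because $\lambda_{\min}(S)>1/\gamma$. Adding these terms shows that $Q(\cdot,P)$ is strictly convex.

The derivative of $\rho$ vanishes at nonzero $\theta$ with $|\theta|\ge\gamma\lambda$, and its one-sided derivatives at zero are $\pm\lambda$. The listed conditions therefore make every directional derivative of $Q$ at $L$ nonnegative. ∎

### Proof of Lemma 1

Put $H=P^tL^tLP$ and $D=PE$. Left multiplication by $P$ is an isometry that preserves the Birkhoff polytope, so it commutes with projection onto the polytope. The objective (2) becomes

$$
\tfrac12\operatorname{tr}(HESE^t)-\tfrac\mu2\|E\|_F^2 ,
$$

and its gradient in $D$ is $P(HES-\mu E)$. The variant is treated in the same way, since $I-J/p$ commutes with $P$.

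The starting point is $E=I$ or $E=J/p$. By induction, all iterates $E$ depend on $(L,P)$ only through $H$. So do the objective values and the distances between iterates used for stopping.

With random tie-breaking, $r(PEx)$ has the same law as $Pr(Ex)$ given $x$. Each rounded candidate is thus $PR$ with $Rr(x)=r(Ex)$, and its cost is $\operatorname{tr}(HRSR^t)$. Hungarian rounding maximizes $\langle PE,PR\rangle=\langle E,R\rangle$. Exact minimization selects a minimizer of $\operatorname{tr}(HRSR^t)$. In each case the law of $R$ is determined by $H$, $S$ and the tuning. ∎

### Proof of Theorem 1

When $S=\Sigma$, the factor $L_P$ minimizes $\ell(\cdot,P)$ on $\mathcal L_p$. Proposition 1 gives $\hat L_P=L_P$, so $\hat\Theta_P=\Theta$ for every $P$.

The matrix $H$ of Lemma 1 therefore equals $\Theta$ in every step, except that it equals $I$ in the first step if the initial factor is $I$. The conditional law of $R_t$ given the past is thus nonrandom, which proves independence. A uniform permutation multiplied by an independent permutation is uniform. ∎

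### Proof of Proposition 2

**(a):** Let $\tilde L$ minimize $\ell(\cdot,P)$. Then $P^t\tilde L^t\tilde LP=S^{-1}$ and $\|\tilde L\|_2=\alpha^{-1/2}$. Since $\rho$ is $\lambda$-Lipschitz, every partial derivative of $\ell$ at $\hat L_P$ has absolute value at most $\lambda$. The function $\ell$ is $\alpha$-strongly convex, so $\|\hat L_P-\tilde L\|_F\le p\lambda/\alpha$. Now apply

$$
\|L'^tL'-L^tL\|_F\le\big(2\|L\|_2+\|L'-L\|_F\big)\|L'-L\|_F . \tag{9}
$$

**(b):** In the coordinates of Lemma 1, the gradient at $E=I$ is $(1-\mu)I+\Delta$, where $\Delta=(\hat\Theta_P-S^{-1})S$. The entries of $\Delta$ have absolute value at most $\|S\|_2\delta$. If a permutation $R$ moves $u$ points, then

$$
\langle(1-\mu)I+\Delta,\ R-I\rangle\ge u\,(\mu-1-2\|S\|_2\delta)\ge0 .
$$

By Birkhoff's theorem the inner product is nonnegative for every doubly stochastic $R$. A projected gradient step therefore returns $I$. In the variant, the gradient changes by a multiple of $J$, which is orthogonal to $R-I$. ∎

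### Proof of Lemma 2

Label the variables in the order $P$. On $\mathcal E$, the eigenvalues of $S$ lie in $(1/2,2)$, so Proposition 1 applies for $\gamma\ge2$.

Fix a node $i$ with parent set $Y$ in $\mathcal G_P$. Write $\mathbf X_i=\mathbf X_Y\theta+\varepsilon$, where $\varepsilon\sim N_n(0,\sigma^2I)$ is independent of all earlier columns and $\sigma^2\le6/5$. Let $\hat\theta$ and $e$ be the least squares coefficients and residual. Put $\hat\sigma^2=\|e\|^2/n$, which lies in $(1/2,2)$ on $\mathcal E$.

Row $i$ of the maximum likelihood factor has entries $-\hat\theta/\hat\sigma$ on $Y$ and $1/\hat\sigma$ on the diagonal. The partial derivatives of $\ell$ vanish at these entries. At an earlier node $j\notin Y$, the partial derivative is $\mathbf X_j^te/(n\hat\sigma)$. By Proposition 1 and (4), it suffices that

$$
|\hat\theta_j-\theta_j|\le\tau/2\quad(j\in Y),\qquad
|\mathbf X_j^te|/n\le\lambda_0/\sqrt2\quad(j<i,\ j\notin Y). \tag{10}
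$$

Indeed, the first inequality gives $|\hat\theta_j|/\hat\sigma\ge\tau/(2\sqrt2)>\gamma\lambda$.

Condition on the earlier columns. We may assume that their sample covariance has eigenvalues in $(1/2,2)$, since otherwise $\mathcal E$ fails. Both $\hat\theta_j-\theta_j$ and $\mathbf X_j^te/n$ are then centered Gaussians with variance at most $2\sigma^2/n\le2.4/n$.

The two inequalities in (10) thus fail with probabilities at most $2e^{-n\tau^2/20}$ and $2e^{-n\lambda_0^2/20}$, respectively. There are fewer than $p^2/2$ pairs $(i,j)$, and the second type does not occur if $\mathcal G_P$ is complete. ∎

### Proof of Lemma 3

**Size bounds.** We have $q\le5m=d/20$, so the eigenvalues of $A$ lie in $[0.95,1]$. Also $|v_j|\le4.001d^2$ on $C$, and $|v_j|\le2d$ outside $C_1$. Hence

$$
\|v\|^2\le0.81d^5,\qquad \|v_W\|^2\le\psi(W)\le d^5,\qquad \psi(W_*)\le d^3. \tag{11}
$$

The diagonal blocks of $\Theta-I$ have norms at most $0.05$ and $0.01$. The off-diagonal block has norm at most $\eta\|v\|\sqrt b\le0.09$. This proves $\|\Theta-I\|_2\le0.14$.

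**Elimination.** Put $W=C\setminus Z$ and $z=|M\setminus Z|$. Since $A_{WW}^{-1}=I+J/(d-|W|)$, eliminating $W$ from (5) leaves

$$
\begin{pmatrix}I-J/(d-|W|)&\eta v^W\mathbf 1^t\\ \eta\mathbf 1(v^W)^t&I+\eta^2\phi(W)J\end{pmatrix},
$$

where

$$
v^W_j=v_j+\frac{\sum_{l\in W}v_l}{d-|W|},\qquad \phi(W)=\psi(W_*)-\psi(W).
$$

Here $|v_j^W|\le5d^2$ and $|\phi(W)|\le d^5$. Thus $\omega=(1+z\eta^2\phi(W))^{-1}$ lies in $[0.99,1.02]$. Eliminating the $z$ nodes of $M\setminus Z$ gives, for distinct $i,j\in Z$,

$$
\Theta^Z_{ij}=\begin{cases}
-\dfrac1{d-|W|}-z\omega\eta^2v^W_iv^W_j,&i,j\in C,\\[2mm]
\omega\eta\,v_j^W,&i\in M,\ j\in C,\\[1mm]
\omega\eta^2\phi(W),&i,j\in M.
\end{cases} \tag{12}
$$

In the first line, the second term has absolute value at most $1.02\cdot25/(100d)$. That entry is therefore at most $-1/(2d)$.

**Zeros of $v^W$.** For $j\in C\setminus W$, define the integer

$$
F_j=(d-|W|)v_j^W=f+(d-|W|)w_j,
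$$

where

$$
f=4d^2|W\cap C_1|-|W\cap C_2|+(d-k-m-1)|W\cap C_3|+2d\,|C_5\setminus W|.
$$

If $W$ meets $C_1$, then $F_j\ge4d^2-m-2d^2>0$ for every $j$.

Suppose instead that $W\cap C_1=\emptyset$. Then $-m\le f\le(2k+1)d\le0.03d^2$. Since $d-|W|\ge0.95d$, we have $F_j>0$ on $C_1\cup C_3$ and $F_j<0$ on $C_5$. On $C_4$ we have $F_j=f$, and on $C_2$ we have $F_j=f-d+|W|$. There are three cases for these two classes.

1. If $C_5\not\subseteq W$, then $f\ge2d-m>d$, and both values are positive.
2. If $C_5\subseteq W$ and $C_3\not\subseteq W$, then $f=-|W\cap C_2|$. The value on $C_2$ is negative. The value on $C_4$ vanishes exactly when $W\cap C_2=\emptyset$.
3. If $C_3\cup C_5\subseteq W$, then $f=d-k-m-1-|W\cap C_2|>0$. The value on $C_2$ is $|W\cap C_4|-m$, which vanishes exactly when $C_4\subseteq W$.

Consequently $v_j^W=0$ exactly when

$$
j\in C_4,\ \ C_5\subseteq W\subseteq C_4\cup C_5,
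\qquad\text{or}\qquad
j\in C_2,\ \ W_*\subseteq W\subseteq W_*\cup C_2. \tag{13}
$$

Otherwise $|v_j^W|\ge1/d$, because $F_j$ is a nonzero integer.

**Zeros of $\phi$.** Block inversion gives

$$
\psi(W\cup\{j\})-\psi(W)=\frac{(v_j^W)^2}{1-1/(d-|W|)} . \tag{14}
$$

So $\psi$ is monotone. By (13), $\phi(W)=0$ whenever $W_*\subseteq W\subseteq W_*\cup C_2$. If $W$ meets $C_1$, then (11) gives $\phi(W)\le d^3-16d^4\le-1$.

In the remaining case, $W\subseteq W_*\cup C_2$ and $W_*\not\subseteq W$. Choose $j\in(C_3\cup C_5)\setminus W$ if this set is nonempty, and $j\in C_4\setminus W$ otherwise. In either case (13) fails. Therefore

$$
\psi(W_*)=\psi(W_*\cup C_2)\ge\psi(W\cup\{j\})\ge\psi(W)+d^{-2},
$$

so $\phi(W)\ge d^{-2}$. Substituting these facts into (12) gives cases (I) and (II) and the stated lower bound. ∎

### Proof of Theorem 2

The eigenvalue bound follows from $\|\Theta-I\|_2\le0.14$. Since $\Theta^Z_{ii}\le1.14$, Lemma 3 and (1) show that every nonzero coefficient has absolute value at least $\eta^2/(2d^2)=\tau$.

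Apply Lemma 3 to the initial segments of the ordering $C_1,C_2,M,C_3,C_4,C_5$. The missing edges are exactly those inside $M$ and those between $M$ and $C_2\cup C_4$. The DAG of this ordering is thus $\mathcal G$. This gives the Markov property and the edge count.

For faithfulness, we check that both cases of Lemma 3 are d-separations. In case (I), the complement of $C_5$ is an ancestral set containing $Z$. In its moral graph, all neighbours of $C_4$ lie in the core, so $C_1\cup C_2\cup C_3$ separates $C_4$ from $M$. In case (II), $C_1\cup C_2\cup M$ is an ancestral set containing $Z$. In its moral graph, the neighbours of any node of $M$ are exactly $C_1$.

Finally, $\mathcal G_P$ can miss an edge only if some initial segment $Z$ falls under (I) or (II). Case (I) requires all of $C_1\cup C_2\cup C_3$ to precede all of $C_5$. Case (II) requires all of $C_1$ to precede all of $C_3\cup C_4\cup C_5$. Under a uniform ordering, each event has probability $\binom{m+2k+1}k^{-1}$. ∎

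### Proof of Proposition 3

Among the last $\lceil p/2\rceil$ nodes of a topological order, some node $i$ has at most $2k$ parents. It has at least $\lfloor p/2\rfloor\ge2k+1$ predecessors. Choose a set $Y$ of $2k+1$ predecessors that contains its parents. The regression of $X_i$ on $X_Y$ has a zero coefficient.

Put $r=2k+2$. A uniform ordering begins with the elements of $Y$, followed by $i$, with probability $1/(r\binom pr)$. Since $r^{1/r}\le1.45$ and $2k\le r\le4k$,

$$
r\binom pr\le r\Big(\frac{ep}r\Big)^r\le\Big(\frac{4p}r\Big)^r\le\Big(\frac{2p}k\Big)^{4k}. \qquad∎
$$

### Proof of Theorem 3

**A common report.** Call $P$ *saturated* if $\mathcal G_P$ is complete on every block. There are no edges between blocks. By Theorem 2, at most a fraction $a\pi_0$ of the orderings are unsaturated.

Call $(\mathbf X,P)$ *good* if $P$ is saturated and the conclusion of Lemma 2 holds for all parameters in (4). For a uniform $P$ independent of $\mathbf X$,

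$$
\Pr\{\mathcal E\text{ holds and }(\mathbf X,P)\text{ is not good}\}\le a\pi_0+p^2e^{-n\xi^2/20}. \tag{15}
$$

For a good pair, the fit is the unrestricted maximum likelihood fit within each block, and each edge has penalty $\gamma\lambda^2/2$. The report is therefore

$$
\Big(S_B^{-1},\ \ \tfrac12\big(p+\log\det S_B+N\gamma\lambda^2\big),\ \ N\Big). \tag{16}
$$

It does not depend on $P$. When $b=p$, neither does the zero pattern, since the lower triangle is full.

**Coupling.** Run a second copy of the search with the same data, seed and $P_0$. In every round, give it the report (16) for its chosen parameters, together with the full pattern if patterns are reported. Its choices $\tilde\Pi_t,\tilde R_t$ are functions of the data and seed alone. Hence $\tilde P_t=\tilde\Pi_tP_0\tilde R_t$ is uniform and independent of $\mathbf X$, for each $t$.

By (3), (15) and a union bound, with probability at least (7), the event $\mathcal E$ holds and $(\mathbf X,\tilde P_t)$ is good for all $t\le T$. On this event the supplied reports are the true ones. By induction on $t$, the two copies make the same choices in the first $T$ rounds. This proves the first assertion.

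**The error.** Put $\mathbf Y=\mathbf X\Sigma^{-1/2}$ and $\Gamma=\mathbf Y^t\mathbf Y/n$. Let $\Gamma_B$ be the block diagonal part of $\Gamma$. Since $\Sigma$ is block diagonal,

$$
S_B^{-1}-\Theta=\Sigma^{-1/2}\,\Gamma_B^{-1}(I-\Gamma_B)\,\Sigma^{-1/2}.
$$

On $\mathcal E$ it follows that

$$
\|S_B^{-1}-\Theta\|_F^2\ge\Big(\frac{5/6}{1.44}\Big)^2\|\Gamma_B-I\|_F^2\ge\tfrac13\|\Gamma_B-I\|_F^2 .
$$

Let $U_i$ be the squared length of the projection of column $i$ of $\mathbf Y$ onto the span of the earlier columns in its block. Given all earlier columns, $U_i$ is chi-squared with a fixed number of degrees of freedom. The $U_i$ are therefore independent, and $U=\sum_iU_i\sim\chi_N^2$.

On $\mathcal E$, the sum of $\Gamma_{ij}^2$ over earlier $j$ in the block of $i$ is at least $0.64\,U_i/n$. Hence $\|\Gamma_B-I\|_F^2\ge1.28\,U/n$. The inequality $\Pr(U\le N-2\sqrt{Nx})\le e^{-x}$ [20], with $x=N/16$, gives $U\ge N/2$ outside an event of probability $e^{-N/16}$. The squared error is then at least $0.64N/(3n)\ge N/(5n)$. ∎

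### Proof of Corollary 1

Use the network of A1 with

$$
k=\lceil10(\beta+3)/\epsilon\rceil,\qquad m=\lceil p^{\epsilon/10}\rceil,\qquad a=\lfloor p/b\rfloor .
$$

All estimates below hold for large $p$, uniformly in $n\ge p\log p$. We have $k\le m$ and $n\ge100p$. Since $b\ge\lfloor p^{1/4}\rfloor$ and $q=O(p^{1/40})$, we also have $q^2\le b$. The network thus has $s\le(2k+2)p$ edges.

For an absolute constant $c>0$,

$$
\tau\ge c\,n^{-1/2+\epsilon}p^{-0.7\epsilon}\ge c\,n^{-1/2}p^{0.3\epsilon}\ge3\gamma\lambda .
$$

So A3 holds with $\lambda_0=\lambda$, and $\xi\ge\lambda$.

**(a):** Lemma 2 and (3) give recovery of the DAG. On that event, $\hat L$ minimizes $\ell$ over factors with the support of the true factor $L$. By strong convexity, $\|\hat L-L\|_F$ is at most twice the norm of $\nabla\ell(L)$ restricted to this support.

Each of these $s+p$ gradient entries is a centered average of $n$ independent products of two Gaussians, and has variance at most $2.4/n$. Hence $\|\hat L-L\|_F^2=O_P(p/n)$. Inequality (9) transfers the bound to $\hat\Theta$.

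**(b):** For $T\le p^\beta$,

$$
Ta\pi_0\le2k^kp^{\beta+1-\epsilon k/10}=O(p^{-2}),\qquad Tp^2e^{-n\lambda^2/20}\le p^{-2}.
$$

Also $ab\ge p/2$, so $N\ge p(b-1)/4\ge pb/5$. Theorem 3 now gives (b).

If $n\le p^{2-4\epsilon}$, then $pb/n\ge\tfrac12p\,n^{-1/2-\epsilon}\ge\tfrac12p^{4\epsilon^2}$. If $n\ge p^{2/(1-2\epsilon)}$, then $b=p$ and $S_B=S$. ∎

### Proof of Corollary 2

Take $a=1$, $b=p$, $\lambda_0=0$ and $m=\lceil\sqrt{kp}\rceil$. Since $\sqrt{kp}\ge10$, we have $k\le m\le1.1\sqrt{kp}$ and $q\le5m\le0.55p$. The number of edges is at most

$$
\tfrac12(5m)^2+3kp\le19kp,
$$

and $\pi_0\le2(k/p)^{k/2}$.

Since $m\le p$, (6) gives $\tau\ge3c_0p^{-8}$ for an absolute constant $c_0>0$. So A3 holds. If $c_1$ is large enough and $n\ge c_1p^{17}$, then A2 holds and

$$
2e^{-n/200}+p^2e^{-n\tau^2/20}\le e^{-p}\le(k/p)^{k/2}.
$$

Substituting into (7) completes the proof. ∎
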